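\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{d}}

\begin{document}

\title{A Short Proof of the Convergence Rates\\ for Boundedly Regular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csetnek, Eberhard \& Tam (2021) proved that the continuous Krasnoselskii--Mann flow of a nonexpansive operator converges exponentially under bounded linear regularity, and polynomially under bounded H\"older regularity. We obtain both rates, with the same constants, from one elementary comparison argument. It uses no weak convergence, no projections, no derivative of the distance to the fixed point set and no Gr\"onwall-type lemma. The argument also applies directly to convex combinations and compositions, where it doubles the polynomial order given by the original proof.
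\end{abstract}

\paragraph{Mathematics Subject Classification (MSC2020).} 34G20 $\cdot$ 47J25 $\cdot$ 90C25

\section{Introduction}
Throughout, $\Hilbert$ is a real Hilbert space and $\dist(y,C):=\inf_{z\in C}\|y-z\|$ is the distance from a point $y$ to a set $C$. Given a nonexpansive operator $T\colon\Hilbert\to\Hilbert$, a Lebesgue measurable function $\lambda\colon[0,+\infty)\to[0,1]$ and a point $x_0\in\Hilbert$, this note concerns the system
\begin{equation}\label{eq:system}
 \dot{x}(t)=\lambda(t)\bigl(T(x(t))-x(t)\bigr),\quad x(0)=x_0,
\end{equation}
which is the Krasnoselskii--Mann iteration in continuous time.

\begin{definition}[Strong global solution]
By a \emph{strong global solution} of \eqref{eq:system} we mean a locally absolutely continuous curve $x\colon[0,+\infty)\to\Hilbert$ which starts at $x_0$ and satisfies the differential equation almost everywhere.
\end{definition}

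The Cauchy--Lipschitz theorem provides exactly one such solution \cite[Section~2]{BC}. Bo\c{t} \& Csetnek \cite[Theorem~6]{BC} showed that it converges weakly to a fixed point when $\Fix T\neq\emptyset$ and $\inf\lambda>0$. Rates were then found by Csetnek, Eberhard \& Tam under the regularity conditions recalled in Section~\ref{s:regularity}, which had been used in discrete time by Bauschke, Noll \& Phan \cite{BNP} and Borwein, Li \& Tam \cite{BLT}.

\begin{theorem}[{\cite[Theorems~3.2 and~3.3]{CET}}]\label{th:CET}
Let $T$ be nonexpansive with $\Fix T\neq\emptyset$, assume $\lambda^*:=\inf_{t\geq0}\lambda(t)>0$, and let $x$ be the strong global solution of \eqref{eq:system}.
\begin{enumerate}[(i)]
\item If $T$ is boundedly linearly regular, then, for some $\bar{x}\in\Fix T$ and $\kappa>0$,
 $$ \|x(t)-\bar{x}\|\leq 2\exp\left(-\frac{\lambda^*}{2\kappa^2}t\right)\dist(x_0,\Fix T)\quad\forall t\geq0. $$
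\item If $T$ is boundedly H\"older regular, then, for some $\bar{x}\in\Fix T$, $M>0$ and $\gamma\in(0,1)$,
 $$ \|x(t)-\bar{x}\|\leq M\,t^{-\frac{\gamma}{2(1-\gamma)}}\quad\forall t>0. $$
\end{enumerate}
\end{theorem}

The proof in \cite{CET} has three parts. The point $\bar{x}$ is supplied by the weak convergence theorem, which rests on the decay of the residual, the demiclosedness principle and Opial's lemma. A differential inequality for $\dist^2(x(t),\Fix T)$ is derived from the convexity of $\Fix T$, the projector onto it and the Fr\'echet differentiability of the squared distance. This inequality is integrated by Gr\"onwall's lemma in case~(i) and by the Bihari--LaSalle inequality in case~(ii). The same three parts appear in the recent analysis of Yosida flows by Marcavillaca \& Rold\'an \cite[Section~3]{MR}, who assume regularity only near the weak limit. In other directions, Zhu, Hu \& Fang \cite{ZHF} consider quasinonexpansive operators, and Freund \& Pischke \cite{FP} derive rates for \eqref{eq:system} from a general quantitative theory of quasi-Fej\'er monotone curves which extends \cite{KLN}.

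Here we prove Theorem~\ref{th:CET} with none of these tools, and treat (i) and (ii) together. The idea is that, while the trajectory is farther from $\Fix T$ than the desired bound, its squared distance to \emph{each individual} fixed point falls at least as fast as the square of that bound. Hence the bound is never exceeded. The triangle inequality then shows that the trajectory is Cauchy, which yields the limit and the rate at once.

The ingredients that remain are all known. Inequality \eqref{eq:descent} below is a rearrangement of \cite[(8)]{BC}. The Cauchy estimate is classical for Fej\'er monotone sequences \cite[Theorem~2.16]{BB}, and convergence under regularity is also reached through the Cauchy property in \cite{KLN,FP}. Passing to a last crossing time is the usual way to prove comparison theorems for scalar equations (see \cite[Chapter~III]{H}), and an infimum of energies attached to individual solutions is used for a second order system in \cite[Proposition~4.3]{MR}, there with the help of projections. Our contribution is to run the crossing argument directly on the distances to individual fixed points, after which nothing else is needed.

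\bigskip

Section~\ref{s:regularity} fixes the terminology, and Section~\ref{s:convergence} contains the complete proof of Theorem~\ref{th:CET}. In Section~\ref{s:combinations}, the same argument recovers and sharpens the rates for combinations and compositions in \cite[Section~5]{CET}, without the closure theorems of \cite[Section~4]{CET}.

\section{Bounded Regularity of Operators}\label{s:regularity}
The two notions in Theorem~\ref{th:CET}, taken from \cite{BNP} and \cite{BLT} respectively, differ only in an exponent. We therefore state them together.

\begin{definition}[Regular operators]
Let $\kappa>0$ and $\gamma\in(0,1]$. We call $T\colon\Hilbert\to\Hilbert$ \emph{$(\kappa,\gamma)$-regular} on a set $U\subseteq\Hilbert$ when
 $$ \dist(y,\Fix T)\leq\kappa\|y-T(y)\|^\gamma\quad\forall y\in U. $$
It is \emph{boundedly linearly regular} when every bounded set $U$ admits such a pair with $\gamma=1$, and \emph{boundedly H\"older regular} when every bounded set $U$ admits such a pair with $\gamma<1$.
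\end{definition}

Among operators on $\mathbb{R}^n$ with a fixed point, the polyhedral ones have the first property and the continuous semi-algebraic ones have the second \cite[Section~2]{CET}.

\section{Convergence of Trajectories by Comparison}\label{s:convergence}
Let $a\geq0$, $c>0$ and $\gamma\in(0,1]$, and put $q:=(1-\gamma)/\gamma$. We shall compare squared distances with the function
\begin{equation}\label{eq:u}
 u(t):=\begin{cases} a\exp(-ct) & \text{if }\gamma=1,\\[2pt] a\,(1+qca^qt)^{-1/q} & \text{if }\gamma<1. \end{cases}
\end{equation}
In both cases $u(0)=a$, $\dot{u}=-cu^{1/\gamma}$ and $u(t)\to0$ as $t\to+\infty$. If $\gamma<1$, then $u(t)\leq(qct)^{-1/q}$ for $t>0$.

\begin{lemma}\label{l:comparison}
Let $C\subseteq\Hilbert$ be nonempty and closed, and let $x\colon[0,+\infty)\to\Hilbert$ be locally absolutely continuous. Suppose that, for each $z\in C$,
\begin{equation}\label{eq:hyp}
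 \frac{d}{dt}\|x(t)-z\|^2\leq-c\,\dist^{2/\gamma}(x(t),C)\quad\text{for almost all }t\geq0.
\end{equation}
Let $u$ be given by \eqref{eq:u} with $a=\dist^2(x(0),C)$. Then there is a point $\bar{x}\in C$ such that
 $$ \|x(t)-\bar{x}\|\leq2\sqrt{u(t)}\quad\forall t\geq0. $$
\end{lemma}
\begin{proof}
Put $D(t):=\dist^2(x(t),C)$. We claim that $D\leq u$. Suppose instead that $D(t)>u(t)$ for some $t$. The continuous function $D-u$ vanishes at $0$, so it has a last zero $s$ in $[0,t]$, and $D\geq u$ on $[s,t]$. For each $z\in C$ and almost all $r\in[s,t]$, we then have
 $$ \frac{d}{dr}\|x(r)-z\|^2\leq-cD(r)^{1/\gamma}\leq-cu(r)^{1/\gamma}=\dot{u}(r). $$
Integrating over $[s,t]$ gives
 $$ 0<D(t)-u(t)\leq\|x(t)-z\|^2-u(t)\leq\|x(s)-z\|^2-u(s). $$
But the infimum of the right-hand side over $z\in C$ is $D(s)-u(s)=0$. This proves the claim.

By \eqref{eq:hyp}, the distance from $x(t)$ to each $z\in C$ is nonincreasing. Hence, for $t'\geq t$,
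\begin{equation}\label{eq:cauchy}
 \|x(t)-x(t')\|\leq\inf_{z\in C}\bigl(\|x(t)-z\|+\|x(t')-z\|\bigr)\leq2\sqrt{D(t)}\leq2\sqrt{u(t)}.
\end{equation}
As $u(t)\to0$, the curve is Cauchy and has a limit $\bar{x}$. This limit lies in $C$, because $C$ is closed and $D(t)\to0$. Now let $t'\to+\infty$ in \eqref{eq:cauchy}.
\end{proof}

To verify \eqref{eq:hyp} for the system \eqref{eq:system}, it suffices to expand one square. This gives Theorem~\ref{th:CET} in the following explicit form, whose constants agree with those in the proofs of \cite{CET}.

\begin{theorem}\label{th:main}
Let $T$ be nonexpansive with $\Fix T\neq\emptyset$, assume $\lambda^*:=\inf_{t\geq0}\lambda(t)>0$, and let $x$ be the strong global solution of \eqref{eq:system}. Then $U:=\{x(t):t\geq0\}$ is bounded. If $T$ is $(\kappa,\gamma)$-regular on $U$, then there is a point $\bar{x}\in\Fix T$ such that
 $$ \|x(t)-\bar{x}\|\leq\begin{cases}
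 \displaystyle 2\exp\left(-\frac{\lambda^*}{2\kappa^2}t\right)\dist(x_0,\Fix T) & \text{if }\gamma=1\text{ and }t\geq0,\\[12pt]
 \displaystyle 2\left(\frac{\gamma\,\kappa^{2/\gamma}}{(1-\gamma)\lambda^*\,t}\right)^{\frac{\gamma}{2(1-\gamma)}} & \text{if }\gamma<1\text{ and }t>0.
 \end{cases} $$
In particular, Theorem~\ref{th:CET} holds.
\end{theorem}
\begin{proof}
Let $z\in\Fix T$. Omitting the argument $t$, we have almost everywhere
\begin{align}
 \frac{d}{dt}\|x-z\|^2=2\lambda\langle T(x)-x,x-z\rangle
 &=\lambda\bigl(\|T(x)-z\|^2-\|x-z\|^2-\|x-T(x)\|^2\bigr)\label{eq:identity}\\
 &\leq-\lambda^*\|x-T(x)\|^2,\label{eq:descent}
\end{align}
since $\|T(x)-z\|\leq\|x-z\|$. Thus $\|x(t)-z\|\leq\|x_0-z\|$, and $U$ is bounded. If $T$ is $(\kappa,\gamma)$-regular on $U$, then \eqref{eq:descent} gives \eqref{eq:hyp} for the closed set $C=\Fix T$ with $c=\lambda^*\kappa^{-2/\gamma}$, and Lemma~\ref{l:comparison} yields both estimates. Finally, as $U$ is bounded, each hypothesis of Theorem~\ref{th:CET} supplies a pair $(\kappa,\gamma)$ of the corresponding kind.
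\end{proof}

\begin{remark}
Once a strong global solution is given, the proof needs only $\|T(y)-z\|\leq\|y-z\|$ for $y\in\Hilbert$ and $z\in\Fix T$. Indeed, this implies $\|y-T(y)\|\leq2\dist(y,\Fix T)$, so $\Fix T$ is still closed. Theorem~\ref{th:main} therefore holds for any strong global solution governed by a quasinonexpansive operator.
\end{remark}

\begin{example}[Rotations]
A standard example shows that the exponential rate is exact. Let $T$ rotate $\mathbb{R}^2$ through an angle $\varphi\in(0,\pi]$, and let $\lambda$ be a positive constant. Then $\Fix T=\{0\}$ and $\|y\|=\kappa\|y-T(y)\|$ with $1/\kappa=2\sin(\varphi/2)$. Equality holds in \eqref{eq:descent}, so $\|x(t)\|=\exp(-\lambda^*t/(2\kappa^2))\|x_0\|$.
\end{example}

\section{Rates for Convex Combinations and Compositions}\label{s:combinations}
We now take nonexpansive operators $T_1,\dots,T_n$ with $C:=\cap_{i=1}^n\Fix T_i\neq\emptyset$, and let $T$ in \eqref{eq:system} be one of
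\begin{enumerate}[(a)]
\item $T=\sum_{i=1}^n\omega_iT_i$, where the weights $\omega_i$ are positive and sum to one;
\item $T=T_n\cdots T_2T_1$.
\end{enumerate}
In either case, $T$ is nonexpansive and $C$ is a closed subset of $\Fix T$. The approach of \cite{CET} is to show first that $T$ inherits regularity from the $T_i$. With Lemma~\ref{l:comparison}, this step can be skipped. We need two standard notions.

\begin{definition}[Strong quasinonexpansivity]
For $\rho>0$, we call $S\colon\Hilbert\to\Hilbert$ \emph{$\rho$-strongly quasinonexpansive ($\rho$-SQNE)} when
 $$ \|S(y)-z\|^2\leq\|y-z\|^2-\rho\|y-S(y)\|^2\quad\forall y\in\Hilbert,\ \forall z\in\Fix S. $$
\end{definition}

\begin{definition}[Regular collections]
For $\tau>0$ and $\theta\in(0,1]$, we call a collection of sets $\{C_i\}_{i=1}^n$ \emph{$(\tau,\theta)$-regular} on $U$ when
 $$ \dist(y,\cap_{i=1}^nC_i)\leq\tau\max_{1\leq i\leq n}\dist^\theta(y,C_i)\quad\forall y\in U. $$
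\end{definition}

The two estimates in the next proof are of the kind used in \cite{BLT,CRZ} and \cite[Section~4]{CET}. The gain comes from inserting them directly into \eqref{eq:identity}.

\begin{theorem}\label{th:comb}
Let $T$ be as in (a) or (b), with each $T_i$ nonexpansive and $\rho$-SQNE. Assume $\lambda^*:=\inf_{t\geq0}\lambda(t)>0$, and let $x$ be the strong global solution of \eqref{eq:system}. Let $U$ be a closed ball of radius $R>0$ which is centred in $C$ and contains $x_0$. Suppose that
\begin{enumerate}[(i)]
\item each $T_i$ is $(\kappa,\beta)$-regular on $U$, and
\item the collection $\{\Fix T_i\}_{i=1}^n$ is $(\tau,\theta)$-regular on $U$.
\end{enumerate}
Put $\gamma:=\beta\theta$. Then there are $\bar{x}\in C$ and $M,r>0$ such that, for all $t>0$,
 $$ \|x(t)-\bar{x}\|\leq\begin{cases} M\exp(-rt) & \text{if }\gamma=1,\\[2pt] M\,t^{-\frac{\gamma}{2(1-\gamma)}} & \text{if }\gamma<1.\end{cases} $$
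\end{theorem}
\begin{proof}
Each $T_i$ maps $U$ into itself, and the trajectory stays in $U$ by \eqref{eq:descent}. Fix $y\in U$. In case (a), put $y_i:=y$ for all $i$ and $m:=\rho\min_i\omega_i$. In case (b), put $y_1:=y$, $y_{i+1}:=T_i(y_i)$ and $m:=\rho$. Every $y_i$ lies in $U$, so
 $$ \delta:=\max_{1\leq i\leq n}\|y_i-T_i(y_i)\|\leq2R. $$
Apply the SQNE inequality to $T_i$ at $y_i$. Using convexity of $\|\cdot\|^2$ in case (a), and telescoping in case (b), we obtain
\begin{equation}\label{eq:gain}
 \|T(y)-z\|^2-\|y-z\|^2\leq-m\delta^2\quad\forall z\in C.
\end{equation}
Next, with $K:=n(2R)^{1-\beta}+\kappa$, assumption (i) gives
 $$ \dist(y,\Fix T_i)\leq\|y-y_i\|+\dist(y_i,\Fix T_i)\leq n\delta+\kappa\delta^\beta\leq K\delta^\beta, $$
and so (ii) gives $\dist(y,C)\leq\tau K^\theta\delta^\gamma$. Taking $y=x(t)$ and combining this with \eqref{eq:gain} and \eqref{eq:identity}, we obtain \eqref{eq:hyp} with $c=\lambda^*m(\tau K^\theta)^{-2/\gamma}$. Lemma~\ref{l:comparison} completes the proof.
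\end{proof}

\begin{remark}
Theorem~\ref{th:comb} contains \cite[Corollaries~5.2 and~5.3]{CET}. There the $T_i$ are $\alpha_i$-averaged, hence $\rho$-SQNE with $\rho=\min_i(1-\alpha_i)/\alpha_i$. They also share a pair $(\kappa,\beta)$ on $U$: their residuals are at most $2R$ on $U$, so each exponent can be lowered to the smallest one at the cost of a constant.

In the H\"older case, the proofs of \cite[Theorems~4.9 and~4.10]{CET} give $T$ the regularity exponent $\gamma/(2-\gamma)$, where $\gamma=\beta\theta$. This leads to convergence of order $\frac{\gamma}{4(1-\gamma)}$, whereas Theorem~\ref{th:comb} gives the order $\frac{\gamma}{2(1-\gamma)}$.
\end{remark}

\end{document}
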